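\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Consistency in quantum tomography without entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Gill and Gu\c{t}\u{a} that
the sieved maximum likelihood estimator in quantum homodyne tomography is
strongly consistent. Entropy methods are replaced by a single application
of Markov's inequality to an average over the sieve. The proof covers
every state, and every truncation level which tends to infinity more
slowly than the square root of the sample size.
\end{abstract}

\section{Introduction}

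Since the experiment of \cite{Smithey}, physicists have been able to
reconstruct the quantum state of a pulse of light from repeated
measurements of its field. For a statistician the state is an infinite
positive matrix $\rho$ of trace one, and the data are $n$ independent
observations whose density depends linearly on $\rho$. A natural estimator
maximizes the likelihood over the sieve of states with at most $N(n)$
photons. The main theorem of Gill and Gu\c{t}\u{a} \cite{GG} says that the
fitted density converges almost surely in Hellinger distance, provided
that $N(n)$ grows at a suitable speed and that the sieves approximate the
true density at a polynomial rate in a likelihood sense. They deduce that
the fitted state converges in trace norm.

Their proof covers the sieve by balls, turns the balls into brackets of
matrices and then of root densities, evaluates an entropy integral, and
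invokes a theorem of Wong and Shen \cite{WS} which rests on chaining. The
later version \cite{AGG} follows the same plan with a theorem from
\cite{Geer00}; for model selection in this problem see \cite{Kahn}. Two
other routes are available in the general literature. By an observation
of Su, maximum likelihood on a convex model falls under the theory of
rho-estimators of Baraud and Birg\'e \cite{BB}. This requires no control
of likelihood ratios, but it uses maximal inequalities for empirical
processes. The older method of Wald, surveyed in \cite{Chen} and adapted to
sieves in \cite{GH}, avoids chaining. It still asks for a finite cover, a
bound on the supremum of the likelihood over each cell and, when the sieve
grows, a count of the cells.

The proof given here needs no cover and no uniform bound. We divide the
likelihood of each candidate by that of the midpoint between the candidate
and a fixed approximation to $\rho$. At any fixed candidate whose density
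is far from the truth, this ratio has exponentially small mean. At the
estimator it is at least one, and by concavity it cannot be much smaller
on a shrunken copy of the whole sieve containing the estimator. The
relative volume of that copy is known exactly. Thus a bad estimate makes
the integral of the ratio over the distant candidates much larger than its
mean, and Markov's inequality shows that this is rare.

Each of these devices has a history. Comparison with a mixture in a convex
model goes back to Pfanzagl \cite{Pfanzagl}; the bounded ratio we use is
that of van de Geer \cite{Geer93, Geer00}, and Patilea \cite{Patilea}
treats misspecified convex models. The shrunken copy comes from the
analysis of universal portfolios by Blum and Kalai \cite{BK}, extended in
\cite{HAK}. Applying Markov's inequality to an integral over distant
parameters is familiar from Bayesian consistency proofs such as \cite{WH}.
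Our contribution is to combine them into a direct proof for maximum
likelihood. Along the way the hypothesis on $\rho$ disappears and the
conditions on $N(n)$ become weaker.

Sections 2 and 3 recall the model and the few textbook facts we use.
Section 4 contains the proof of the theorem and of its trace norm
corollary, and closes with remarks on rates and on noisy detectors.

\section{Quantum states and measurements}

Let $\mathcal{H}=L^2(\R)$, with the orthonormal basis of Hermite functions
$\psi_0,\psi_1,\dots$, each of which is a real polynomial times
$e^{-x^2/2}$. A {\it state} is a positive operator $\tau$ on $\mathcal{H}$
of trace one, and its matrix elements are
$\tau_{j,k}=\langle\psi_j,\tau\psi_k\rangle$. For operators, $\|\cdot\|_1$
and $\|\cdot\|_2$ denote the trace and Hilbert--Schmidt norms. If a
selfadjoint operator $\mathbf{X}$ is measured in the state $\tau$, the
outcome $X$ satisfies $\mathbb{E}f(X)=\Tr(\tau f(\mathbf{X}))$ for all
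bounded Borel functions $f$. We refer to \cite{Holevo} for background.

Let $\Pi_m$ be the projection on the span of $\psi_0,\dots,\psi_m$. For a
state $\tau$ write
$\tau-\Pi_m\tau\Pi_m=(\mathbf{1}-\Pi_m)\tau+\Pi_m\tau(\mathbf{1}-\Pi_m)$.
By Cauchy--Schwarz each term has trace norm at most
$\|(\mathbf{1}-\Pi_m)\tau^{1/2}\|_2\|\tau^{1/2}\|_2$. This gives the
``gentle measurement'' inequality (cf.\ \cite{Winter})
\begin{equation}\label{eq.truncation}
\|\tau-\Pi_m\tau\Pi_m\|_1\leq 2\Big(1-\sum_{k=0}^m\tau_{k,k}\Big)^{1/2}.
\end{equation}
In particular, every state is the trace norm limit of its normalized
truncations.

\section{The homodyne model}

Let $\mathbf{Q}$ be multiplication by $x$ and $\mathbf{P}=-i\,d/dx$. In
homodyne tomography \cite{Leonhardt} one draws a phase $\Phi$ uniformly
from $[0,\pi]$ and, given $\Phi=\phi$, measures
$\mathbf{X}_\phi=\cos\phi\,\mathbf{Q}+\sin\phi\,\mathbf{P}$. In the state
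$\tau$ the observation $Y=(X,\Phi)$ has a density $p_\tau$ with respect to
$\mu=dx\times d\phi/\pi$, determined by
\begin{equation}\label{eq.born}
\int f(x)\,p_\tau(x,\phi)\,dx=\Tr\big(\tau f(\mathbf{X}_\phi)\big).
\end{equation}
Taking for $f$ the sign of $p_\tau(\cdot,\phi)-p_{\tau'}(\cdot,\phi)$ and
averaging over $\phi$, we get
\begin{equation}\label{eq.contraction}
\|p_\tau-p_{\tau'}\|_1\leq\|\tau-\tau'\|_1,
\end{equation}
where the norm on the left is that of $L^1(\mu)$. When $\tau$ has finitely
many nonzero matrix elements we always use the continuous version of the
density,
\begin{equation}\label{eq.density}
p_\tau(x,\phi)=\sum_{j,k}\tau_{j,k}\,\psi_j(x)\psi_k(x)\,e^{-i(j-k)\phi}.
\end{equation}
For each $\phi$ this is a nonzero polynomial times $e^{-x^2}$, so for such
states $p_\tau>0$ almost everywhere.

The rest of this section is needed only for the trace norm corollary. For
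a trace-class operator $A$ with integral kernel $A(x,y)$ put
\begin{equation*}
\widetilde{W}_A(u,v):=\Tr\big(Ae^{-iu\mathbf{Q}-iv\mathbf{P}}\big)
=\int e^{-iux}A(x-v/2,\,x+v/2)\,dx.
\end{equation*}
For $A$ of rank one the equality follows from
$(e^{-iu\mathbf{Q}-iv\mathbf{P}}\psi)(x)=e^{-iu(x-v/2)}\psi(x-v)$, and in
general one sums the singular value expansion. Plancherel's theorem now
gives
\begin{equation}\label{eq.plancherel}
\big\langle\widetilde{W}_A,\widetilde{W}_{A'}\big\rangle_{L^2(\R^2)}
=2\pi\Tr(A^*A').
\end{equation}
For a state $\tau$, the function $\widetilde{W}_\tau$ is the Fourier
transform of the Wigner function, and by (\ref{eq.born})
\begin{equation}\label{eq.slice}
\widetilde{W}_\tau(r\cos\phi,r\sin\phi)=\int e^{-irx}p_\tau(x,\phi)\,dx,
\qquad r\in\R,\quad\phi\in[0,\pi].
\end{equation}

\section{Sieve maximum likelihood estimation}

Let $Y_1,Y_2,\dots$ be independent with density $p_\rho$. The sieve
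$\mathcal{Q}(n)$ is the set of states $\tau$ with $\tau_{j,k}=0$ whenever
$\max(j,k)>N(n)$. It is compact and convex, of real dimension
$(N(n)+1)^2-1$. The estimator $\hat\rho^{(n)}$ is any maximizer of
$\prod_{a=1}^np_\tau(Y_a)$ over $\mathcal{Q}(n)$, and we write
$\hat p_n=p_{\hat\rho^{(n)}}$. The Hellinger distance satisfies
\begin{equation}\label{eq.hellinger}
h(p,q)^2:=\int(\sqrt p-\sqrt q)^2\,d\mu\leq\|p-q\|_1.
\end{equation}

The statistical part of the argument is the following proposition. It holds
on any $\sigma$-finite measure space, and integrals with no measure
indicated are with respect to the dominating measure $\mu$.

\begin{proposition}\label{prop.main}
Let $K$ be a compact convex set of finite dimension $D$, and let $p_\tau$,
$\tau\in K$, be probability densities such that $\tau\mapsto p_\tau(y)$ is
affine for every $y$. Fix $\sigma\in K$ with $q:=p_\sigma>0$ almost
everywhere. Let $Y_1,\dots,Y_n$ be independent with an arbitrary density
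$p$, and let $\hat\tau$ maximize $L(\tau)=\prod_{a}p_\tau(Y_a)$ over $K$.
Then for $\epsilon>0$ and $0<t<1$,
\begin{equation}\label{eq.main}
\mathbb{P}\big(\|p_{\hat\tau}-q\|_1\geq\epsilon+2t\big)\leq
t^{-D}(1-t)^{-n}\exp\big(n\|p-q\|_1-n\epsilon^2/4\big).
\end{equation}
\end{proposition}

\begin{proof}
Discard the null set $\{q=0\}$, let $\lambda$ be the uniform probability
measure on $K$, and define
\begin{equation*}
g_\tau=\frac{2p_\tau}{p_\tau+q},\qquad
G(\tau)=\prod_{a=1}^ng_\tau(Y_a),\qquad
Z=\int_FG(\tau)\,\lambda(d\tau),
\end{equation*}
where $F=\{\tau\in K:\|p_\tau-q\|_1\geq\epsilon\}$.

{\it The mean of $Z$ is small.} Fix $\tau\in F$ and put
$s=g_\tau-1=(p_\tau-q)/(p_\tau+q)$. Since $2q=(1-s)(p_\tau+q)$ and
$\int s\,(p_\tau+q)=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.mean}
\int sq=-\frac12\int s^2(p_\tau+q)
\leq-\frac14\Big(\int|s|\,(p_\tau+q)\Big)^2\leq-\frac{\epsilon^2}{4}.
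\end{equation}
As $|s|\leq1$, it follows that $\int sp\leq\|p-q\|_1-\epsilon^2/4$. By
independence $\mathbb{E}G(\tau)=(1+\int sp)^n$, so by Fubini's theorem
\begin{equation*}
\mathbb{E}Z\leq\exp\big(n\|p-q\|_1-n\epsilon^2/4\big).
\end{equation*}

{\it A bad estimate makes $Z$ large.} The midpoint of $\hat\tau$ and
$\sigma$ lies in $K$, so
$G(\hat\tau)=L(\hat\tau)/L\big((\hat\tau+\sigma)/2\big)\geq1$. Consider
the set
\begin{equation*}
B=(1-t)\hat\tau+tK\subset K,\qquad\text{for which}\quad\lambda(B)=t^D.
\end{equation*}
For $c>0$ the function $u\mapsto2u/(u+c)$ is concave and nonnegative on
$[0,\infty)$, hence so is $\tau\mapsto g_\tau(y)$ on $K$. Every
$\tau\in B$ therefore satisfies $g_\tau\geq(1-t)g_{\hat\tau}$, and so
$G(\tau)\geq(1-t)^n$. It also satisfies
$\|p_\tau-p_{\hat\tau}\|_1\leq2t$. Thus on the event in (\ref{eq.main}) we
have $B\subset F$, and
\begin{equation*}
Z\geq t^D(1-t)^n.
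\end{equation*}
Markov's inequality for $Z$ now gives (\ref{eq.main}).
\end{proof}

The event $\{Z\geq t^D(1-t)^n\}$ is measurable and does not refer to
$\hat\tau$, so it is immaterial how the maximizer is selected.

The theorem of \cite{GG} assumes that $N(n)=o((n/\log n)^{1/2})$ and
$N(n)^{-1}=o(n^{-\theta})$ for some $\theta>0$. It also assumes that the
second moment of the log-likelihood ratio between $p_\rho$ and its best
Kullback--Leibler approximation in the sieve decays like a power of
$N(n)$. It is therefore a special case of the following statement.

\begin{theorem}\label{th.main}
Let $\rho$ be any state, and suppose that $N(n)\to\infty$ and
$N(n)=o(\sqrt n)$. Then almost surely $\|\hat p_n-p_\rho\|_1\to0$ and
$h(\hat p_n,p_\rho)\to0$.
\end{theorem}

\begin{proof}
Fix $0<\epsilon<1$ and put $\delta=\epsilon^2/16$. By
(\ref{eq.truncation}) and (\ref{eq.contraction}), some normalized
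truncation $\sigma$ of $\rho$ has $\|p_\rho-p_\sigma\|_1\leq\delta$. Take
$t=\delta/2$, so that $(1-t)^{-1}\leq e^{\delta}$. For all large $n$ we
have $\sigma\in\mathcal{Q}(n)$, and also $t^{-D}\leq e^{n\delta}$ because
$D=\dim\mathcal{Q}(n)=o(n)$. Since $\epsilon+2t+\delta\leq2\epsilon$,
Proposition \ref{prop.main} with $K=\mathcal{Q}(n)$ gives
\begin{equation*}
\mathbb{P}\big(\|\hat p_n-p_\rho\|_1\geq2\epsilon\big)
\leq e^{n\delta}\,e^{n\delta}\,e^{n\delta-4n\delta}=e^{-n\delta}.
\end{equation*}
Apply the Borel--Cantelli lemma for $\epsilon=1/2,1/3,\dots$, and then
(\ref{eq.hellinger}).
\end{proof}

It remains to pass from densities to states. This step is not new: it is
the argument behind the quantum L\'evy continuity theorem \cite{CH, CE}
and the noncommutative Scheff\'e lemma \cite{Simon}. We give it in full,
since it also removes the need for the pattern functions used in
\cite{GG}.

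\begin{corollary}\label{cor.trace}
For states $\rho_n$ and $\rho$, we have $h(p_{\rho_n},p_\rho)\to0$ if and
only if $\|\rho_n-\rho\|_1\to0$. Hence in Theorem \ref{th.main} also
$\|\hat\rho^{(n)}-\rho\|_1\to0$ almost surely.
\end{corollary}

\begin{proof}
The ``if'' part follows from (\ref{eq.contraction}) and
(\ref{eq.hellinger}). Conversely, suppose that $h(p_{\rho_n},p_\rho)\to0$.
By Cauchy--Schwarz,
$\|p_{\rho_n}-p_\rho\|_1\leq2h(p_{\rho_n},p_\rho)\to0$. The functions
$w_n=\widetilde{W}_{\rho_n-\rho}$ satisfy $|w_n|\leq2$, so
(\ref{eq.slice}) and polar coordinates give, for every $R$,
\begin{equation}\label{eq.disc}
\int_{u^2+v^2\leq R^2}|w_n|^2\,du\,dv
\leq2\pi R^2\,\|p_{\rho_n}-p_\rho\|_1\to0.
\end{equation}
By (\ref{eq.plancherel}) the $w_n$ are bounded in $L^2(\R^2)$, and so they
tend weakly to zero. Using (\ref{eq.plancherel}) again, with
$A=\langle\psi_k,\cdot\,\rangle\psi_j$, we see that every matrix element
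of $\rho_n$ converges to that of $\rho$. For fixed $m$ we then have
$\|\Pi_m(\rho_n-\rho)\Pi_m\|_1\to0$, and (\ref{eq.truncation}) applied to
$\rho_n$ and $\rho$ yields
\begin{equation*}
\limsup_{n\to\infty}\|\rho_n-\rho\|_1
\leq4\Big(1-\sum_{k=0}^m\rho_{k,k}\Big)^{1/2}.
\end{equation*}
Let $m\to\infty$.
\end{proof}

\vspace{4mm}

\noindent{\bf Concluding Remarks.}
The proof of the theorem and its corollary is complete. We mention two
further results which come from small changes to it.

The first concerns rates. In Proposition \ref{prop.main} take instead
$F=\{\tau:h(p_\tau,q)\geq\epsilon\}$. Write $b=h(p,q)$ and
$\Delta=\int s^2(p_\tau+q)$, and note that $\Delta\geq h(p_\tau,q)^2$. The
equality in (\ref{eq.mean}) and the identity
$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q)$ give, for
$\tau\in F$,
\begin{equation*}
\int sp\leq-\Delta/2+b^2+2b\sqrt\Delta
\leq5b^2-\Delta/4\leq5b^2-\epsilon^2/4.
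\end{equation*}
Estimates of this kind are known from robust testing \cite{BB, Suresh}. On
$B$ we have $h(p_\tau,p_{\hat\tau})\leq\sqrt{2t}$, so the same proof shows
that
\begin{equation*}
\mathbb{P}\big(h(p_{\hat\tau},q)\geq\epsilon+\sqrt{2t}\,\big)
\leq t^{-D}(1-t)^{-n}\exp\big(5nb^2-n\epsilon^2/4\big).
\end{equation*}
Given $z>0$, choose $t=1/(n+1)$ and
$\epsilon^2=20b^2+4(D\log(n+1)+1+z)/n$. The right side is then at most
$e^{-z}$. By the triangle inequality, with probability at least
$1-e^{-z}$,
\begin{equation*}
h(\hat p_n,p_\rho)\leq6\min_{\sigma\in\mathcal{Q}(n)}h(p_\sigma,p_\rho)
+4\sqrt{\frac{(N(n)+1)^2\log(n+1)+1+z}{n}}.
\end{equation*}
This is an oracle inequality of the type obtained in \cite{BB}. For fixed
$z$ its last term has the order $N(n)\sqrt{(\log n)/n}$ which \cite{GG}
derives from the entropy integral.

The second concerns detectors of known efficiency $0<\eta<1$. Here one
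observes $\sqrt\eta\,X+\sqrt{(1-\eta)/2}\,\xi$ in place of $X$, with $\xi$
an independent standard Gaussian, and maximizes the likelihood of these
data. The new densities are positive, affine in the state, and still
satisfy (\ref{eq.contraction}), so the proof of Theorem \ref{th.main} is
unchanged. Their Fourier transform in $x$ at frequency $r/\sqrt\eta$ equals
(\ref{eq.slice}) multiplied by $e^{-(1-\eta)r^2/(4\eta)}$. The bound in
(\ref{eq.disc}) therefore only acquires the factor
$e^{(1-\eta)R^2/(4\eta)}$, which does not depend on $n$, and Corollary
\ref{cor.trace} holds as well. Thus the sieved maximum likelihood
estimator is strongly consistent in trace norm for every state and every
$\eta>0$, including the range $\eta\leq1/2$ left open in \cite{GG}. Other
estimators were already known to work in that range for states with
rapidly decaying matrix elements \cite{ABM}. We have not obtained rates in
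trace norm.

\end{document}
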